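# The Limit Shape of Neural Collapse in the Unconstrained Layer-Peeled Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of cross-entropy training in the unconstrained layer-peeled model (ULPM) is described by a minimum-norm separation problem. When the number of classes $K$ is at most the feature dimension $d$ plus one, its solution is a regular simplex. For larger $K$, existing characterizations place the features and classifiers on a sphere by assumption. We prove that the sphere arises without this assumption. For every fixed $d\ge2$, as $K\to\infty$, the classifiers of all minimizers and near-minimizers become equal in length, align with their class features, and equidistribute on a round sphere. The same holds when any fixed number of linear layers is inserted before the classifier. We also obtain the leading-order asymptotics of the maximum margin, with explicit constants for $d=2,3$. In the plane, the ULPM solution is the regular polygon for every $K$. The proof passes from the separation problem to a variational problem for convex surfaces, which we solve using the Blaschke–Santaló inequality.

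## 1 Introduction

Classifiers that are trained long after reaching zero error develop a rigid last layer. Features of one class merge, the class means form a regular simplex, and the classifiers align with these means. Papyan et al. (2020) named this phenomenon neural collapse. Ji et al. (2022) argued that it requires neither constraints nor regularization. They treated the features as free variables and showed that, once the loss is below $\log 2$, every limit direction of gradient flow is along a KKT point of

$$
\min_{W,H}\ \tfrac12\|W\|_F^2+\tfrac12\|H\|_F^2\quad\text{s.t.}\quad \langle w_k-w_j,h_{k,i}\rangle\ge1,\quad j\ne k\in[K],\ i\in[n]. \tag{1.1}
$$

They also identified the global minimizers of (1.1) as simplices.

A simplex with $K$ vertices needs $d\ge K-1$. Language models, retrieval systems and face recognition operate far outside this range. The accepted picture there is that the classes spread evenly over a sphere, but the theorems behind it impose unit norms (Lu & Steinerberger, 2022; Jiang et al., 2024; Alcala et al., 2026). Indeed, Jiang et al. report experiments in which weight decay without normalization gives neither equal lengths nor equal spacing. We therefore ask which shape the implicit bias selects when no shape is imposed. There are three obstacles.

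1. The rank of the logit matrix is now a binding constraint, so the nuclear-norm relaxation of (1.1) is no longer tight.
2. Every smooth closed surface of positive curvature carries feasible points whose cost has the optimal order in $K$. Only a sharp inequality can select one surface.
3. At small scales, (1.1) is a problem of sphere-packing type in dimension $d-1$. A proof for all $d$ has to avoid solving it.

| Reference | Classes | Unit norms imposed | Conclusion |
|---|---|---|---|
| Ji et al. (2022) | $K\le d+1$ | no | simplex |
| Lu & Steinerberger (2022) | $K\to\infty$ | yes | equidistribution at fixed temperature |
| Jiang et al. (2024) | any | yes | reduction to softmax codes |
| Alcala et al. (2026) | $d+2\le K\le 2d$ | yes | spherical codes |
| This paper | $K\to\infty$, any fixed $d\ge2$ | no | round limit shape at every linear depth |

*Table 1: Descriptions of the optimal last-layer geometry.*

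### 1.1 Contributions

- We determine the limit shape of the solutions of (1.1) in every fixed dimension. Equal classifier norms, alignment and equidistribution all hold with errors tending to zero (Theorem 3.1).
- We prove the same theorem for the deep linear model. Although depth favors low rank, it leaves the limit shape unchanged.
- We solve (1.1) exactly for $d=2$, find the sharp asymptotic constant for $d=3$, and locate the constant within a factor $1-O(1/d)$ in general (Theorems 3.2 and 3.3).

### 1.2 Related Works

**Implicit Bias and Neural Collapse:** Free-feature models are due to Mixon et al. (2022) and Fang et al. (2021). Their link to (1.1) rests on the margin theory of Lyu & Li (2020). Garrod et al. (2025) prove convergence to the simplex from a Hadamard initialization. Garrod et al. (2026) study the deep linear model, where low-rank structures compete with the simplex.

**Limit Shapes and Convex Geometry:** Curvature integrals govern the limit shape of convex lattice polygons (Bárány, 1995) and the approximation of convex bodies by polytopes (Gruber, 1993). We borrow several classical ideas:

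- Minty's (1962) parametrization of a monotone set by the sum of its coordinates;
- the blow-up method of Fonseca & Müller (1992);
- the bound on centro-affine surface area by the volume product (see Lutwak, 1996);
- Fejes Tóth's (1953) cell argument for circle packings.

Our use of a barycenter condition in place of the Santaló point is similar in spirit to Lehec (2009).

## 2 Preliminaries and Problem Setup

Throughout, $d\ge2$ is fixed and $m=d-1$. We write $\mathcal H^m$ for $m$-dimensional Hausdorff measure and $\Omega=\mathcal H^m(S^{d-1})$. The uniform probability measure on $S^{d-1}$ is $\sigma$, and the unit mass at $x$ is $\delta_x$. We denote volume by $|\cdot|$, the unit ball by $\mathbb B^d$, and the average over all displayed indices by $\operatorname{Avg}$.

### 2.1 Preliminaries

Consider $K$ classes with $n$ samples each, classifiers $w_k\in\mathbb R^d$, and last-layer features $f_{k,i}\in\mathbb R^d$ with class means $\bar f_k$. Put

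$$
r_W^2=\operatorname{Avg}\|w_k\|^2,\qquad r_F^2=\operatorname{Avg}\|f_{k,i}\|^2,\qquad \nu_k=\bar f_k/\|\bar f_k\|.
$$

**Definition 2.1 (Spherical collapse).** A sequence of configurations with $K\to\infty$ exhibits *spherical collapse* if the following hold.

- **(SC1) Variability collapse:** $\operatorname{Avg}\|f_{k,i}-\bar f_k\|^2/r_F^2\to0$.
- **(SC2) Convergence to the sphere:** $\operatorname{Avg}\delta_{w_k/r_W}\to\sigma$ weakly.
- **(SC3) Equal classifier norms and alignment:** $\operatorname{Avg}\|w_k/r_W-\nu_k\|^2\to0$.
- **(SC4) Uniform feature energy:** $\operatorname{Avg}\,(\|\bar f_k\|^2/r_F^2)\,\delta_{\nu_k}\to\sigma$ weakly.

The *defect* of a configuration is the sum of the averages in (SC1) and (SC3) and the bounded-Lipschitz distances to $\sigma$ in (SC2) and (SC4).

### 2.2 Problem Setup

For $L\ge2$, let $\Theta=(W,B_1,\dots,B_{L-2},H)$, where $W\in\mathbb R^{K\times d}$ has rows $w_k$, each $B_l$ is $d\times d$, and $H\in\mathbb R^{d\times nK}$. The last-layer features are the columns of $F=B_1\cdots B_{L-2}H$. The ULPM is the case $L=2$, where $F=H$. The loss and the margin are

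$$
\mathcal L(\Theta)=\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{-\langle w_k-w_j,f_{k,i}\rangle}\Big),\qquad q_{\min}(\Theta)=\min_{k,i,\,j\ne k}\langle w_k-w_j,f_{k,i}\rangle .
$$

With $\|\Theta\|$ the Euclidean norm of all parameters, the minimum-norm separation problem is

$$
R^*=\min\big\{\tfrac12\|\Theta\|^2:\ q_{\min}(\Theta)\ge1\big\}. \tag{2.1}
$$

The largest normalized margin $q_{\min}(\Theta)/\|\Theta\|^L$ is $\gamma^*=(2R^*)^{-L/2}$. A sequence of feasible points with $K\to\infty$ is *asymptotically optimal* if $\frac12\|\Theta\|^2/R^*\to1$. The sample size $n$ may depend on $K$ arbitrarily.

## 3 Main Results

Section 3.1 states the limit shape theorem and its consequence for training. Section 3.2 evaluates the constant and gives finer results in low dimensions.

### 3.1 Convergence to the Round Sphere

The constraints in (2.1) force each $w_k$ to be a vertex of the convex hull of the classifiers. They do not say which convex body this hull should resemble.

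**Example 3.1 (A Motivating Example).** Take any smooth closed hypersurface in $\mathbb R^d$ with positive principal curvatures. Choose $K$ points $w_k$ on it with mutual distances at least a constant times $K^{-1/m}$. All other points then lie at least a constant times $K^{-2/m}$ below the tangent plane at $w_k$. Hence outer normals $h_{k,i}$ of length $O(K^{2/m})$ are feasible for (1.1). After balancing the two factors, the cost is $O(\sqrt n\,K^{1+2/m})$. The next theorem shows that this is the optimal order, although these classifiers need not have equal norms or align with the features.

**Theorem 3.1 (Limit shape).** *For every $d\ge2$ there is a constant $c_d\in(0,\infty)$ such that, for every fixed $L\ge2$, as $K\to\infty$,*

$$
R^*=(1+o(1))\,\frac{Ld}{2}\left(\frac{c_d}{d}\,\sqrt n\,K^{\frac{d+1}{d-1}}\right)^{2/L}.
$$

*Every asymptotically optimal sequence exhibits spherical collapse. Moreover, the ratio of any two of the $Ld$ singular values of its factors tends to $1$.*

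**Remark 3.1.** The proof has two parts. First, a patch of the limiting convex surface cannot hold classes more efficiently than an affinely equivalent patch of the sphere. Otherwise, tiling the sphere with copies of it would beat the optimum. This bounds the density of classes in terms of the Gauss curvature, with a constant that is sharp although unknown. Second, two curvature inequalities show that only the sphere can hold all the classes at the optimal cost.

**Remark 3.2.** Our lower bound applies to the geometric mean of the singular values of the logit matrix. This is why one argument covers every depth.

Since Theorem 3.1 includes near-minimizers, it applies at finite times. Let $\tilde\gamma(\Theta)=-\log(e^{\mathcal L(\Theta)}-1)/\|\Theta\|^L$ be the smoothed normalized margin.

**Corollary 3.1.** *Given $d$, $L$ and $\epsilon>0$, there are $\eta\in(0,1)$ and $K_0$ such that the following hold for all $K\ge K_0$ and all $n$.*

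1. *If gradient flow on $\mathcal L$ satisfies $\tilde\gamma(\Theta(t_0))>(1-\eta)\gamma^*$ at some time $t_0$, its defect is at most $\epsilon$ at all times $t\ge t_0$. The initializations for which this happens form a nonempty open set.*
2. *Every minimizer of $\mathcal L$ on a sphere $\|\Theta\|=\rho$ of sufficiently large radius has defect at most $\epsilon$.*

**Remark 3.3.** The KKT conditions alone do not imply spherical collapse. For $d\ge3$, a planar solution of (1.1) padded with zeros is still a KKT point.

### 3.2 The Constant and Low Dimensions

In the plane, no limit is needed.

**Theorem 3.2.** *Let $d=2$ and $K\ge3$. The value of (1.1) is $\sqrt nK/(2\sin^2(\pi/K))$. At every minimizer, the $w_k$ are the vertices of a regular $K$-gon centered at the origin, and $h_{k,i}=w_k/\sqrt n$.*

Let $\Delta_m$ be the optimal sphere-packing density in $\mathbb R^m$, and put $t_d=\frac12\big(|\mathbb B^m|/(\Delta_m\Omega)\big)^{2/m}$.

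**Theorem 3.3.** *For every $d\ge2$,*

$$
\sqrt{\frac{d-1}{d+3}}\;t_d\le c_d\le t_d .
$$

*Moreover, $c_2=1/(2\pi^2)$ and $c_3=\sqrt3/(4\pi)$. For $d\in\{2,3\}$ and every fixed $L$, asymptotically optimal sequences are fully self-dual:*

$$
\operatorname{Avg}\|f_{k,i}/r_F-w_k/r_W\|^2\to0 .
$$

## 4 Conclusion and Discussion

### 4.1 Conclusion

With many classes, the minimum-norm separation problem must choose a convex surface on which to place them. We proved that it chooses the round sphere with the uniform measure, in every fixed dimension and at every fixed linear depth. At the level of optimal solutions, this extends to $K\gg d$ the view of Ji et al. (2022) that the symmetry of neural collapse needs no explicit constraint.

### 4.2 Relationship with Other Results on Neural Collapse

The closest results are those of Lu & Steinerberger (2022) and Jiang et al. (2024). Both optimize the positions of points on a prescribed sphere, whereas here the surface is itself unknown. Theorem 3.2 is the unconstrained counterpart of the planar result of Jiang et al. It also shows that unequal lengths in planar experiments cannot be attributed to the optimum of (1.1).

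Garrod et al. (2026) relate the low-rank bias of depth to softmax codes. Theorem 3.1 describes the regime where width and depth are fixed and the number of classes grows. In that regime, the optimum uses all $d$ dimensions equally.

## A Elements of Convex Geometry

### A.1 The Volume Product

The polar of a set $D$ is $D^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in D\}$. The first statement below is the Blaschke–Santaló inequality (see Schneider, 2014). The second is due to Meyer & Reisner (2011).

**Theorem A.1.** *Every compact convex set $M\subset\mathbb R^d$ with nonempty interior has an interior point $\xi$, its Santaló point, such that $D=M-\xi$ satisfies $|D||D^\circ|\le|\mathbb B^d|^2$. If $M$ is a planar $K$-gon, then $|D||D^\circ|\le K^2\sin^2(\pi/K)$.*

### A.2 Curvature Inequalities

Let $C\subsetneq\mathbb R^d$ be a nonempty closed convex set, possibly unbounded. Let $w(X)$ be the point of $C$ nearest to $X$, and put $\nu(X)=X-w(X)$. Both maps are monotone and $1$-Lipschitz. The parallel surface $\Sigma=\{X:\|\nu(X)\|=1\}$ is a $C^{1,1}$ hypersurface with unit normal $\nu$.

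At $\mathcal H^m$-almost every point of $\Sigma$, the map $\nu|_\Sigma$ has a symmetric differential $A$ on the tangent space $\nu^\perp$. The differential of $w|_\Sigma$ is then $I-A$, and monotonicity gives $0\preceq A\preceq I$. Define

$$
J=\sqrt{\det A\,\det(I-A)},\qquad u=\langle w,\nu\rangle,\qquad \Sigma_+=\{X\in\Sigma: A\text{ exists and }J>0\}.
$$

For smooth $C$, the measure $J\,d\mathcal H^m$ corresponds to area on $\partial C$ weighted by the square root of the Gauss curvature.

**Lemma A.1.** *Let $X\in\Sigma_+$ and $X'\in\Sigma\setminus\{X\}$. Then $\nu(X')\ne\nu(X)$. If $w(X')=w(X)$, then $\nu(X')=-\nu(X)$.*

*Proof.* If the normals agree, the segment $[X,X']$ lies in $\Sigma$ and $\nu$ is constant on it. Then $A$ is singular at $X$. If the projections agree and the normals are not opposite, convexity of the normal cone gives a circular arc from $X$ to $X'$ in $\Sigma$ on which $w$ is constant. Then $I-A$ is singular at $X$. ∎

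**Lemma A.2.** *Suppose that $0\in\operatorname{int}C$ and $\Sigma_+\ne\emptyset$.*

*(a) There is $\xi\in\mathbb R^d$ such that $\tau=1-\langle\xi,w\rangle$ is positive on $\Sigma$ and*

$$\int_{\Sigma_+}(u\tau)^{-m/2}J\,d\mathcal H^m\le\Omega .$$

*(b) For all $d\times d$ matrices $P,Q$ of determinant $1$,*

$$\int_{\Sigma_+}u^{1/2}\big(\|Pw\|\,\|Q\nu\|\big)^{-d/2}J\,d\mathcal H^m\le\Omega .$$

*(c) For Borel $E\subset S^{d-1}$, the integral of $J$ over $\{X\in\Sigma_+:w=\nu\in E\}$ is at most $\mathcal H^m(E)$.*

*Proof.* For a locally Lipschitz map $\Phi:\Sigma\to\mathbb R^d\setminus\{0\}$, put $[\Phi]=|\det(\Phi,\partial_1\Phi,\dots,\partial_m\Phi)|$, with derivatives taken along an orthonormal tangent basis. Then

$$
[w]=u\det(I-A),\qquad[\nu]=\det A,\qquad[a\Phi]=a^d[\Phi]
$$

for any positive locally Lipschitz function $a$. If $\Phi$ sends distinct points of a measurable set $\Sigma'$ to distinct rays, the area formula gives

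$$
\int_{\Sigma'}[\Phi]\,d\mathcal H^m=d\,\big|\{t\Phi(X):X\in\Sigma',\ 0<t<1\}\big|. \tag{A.1}
$$

Since $0\in\operatorname{int}C$, we have $u>0$. Hence no point has two opposite normals, and each ray meets $\partial C$ at most once. By Lemma A.1, both $w$ and $\nu$ send distinct points of $\Sigma_+$ to distinct rays.

For (b), take $\Phi_1=Pw/\|Pw\|$ and $\Phi_2=Q\nu/\|Q\nu\|$. The integrand equals $([\Phi_1][\Phi_2])^{1/2}$. By (A.1), each bracket has integral at most $d|\mathbb B^d|=\Omega$, and Cauchy–Schwarz applies.

For (c), we have $J=([w][\nu])^{1/2}$ on the given set. Both cones in (A.1) lie in the cone over $E$, whose volume is $\mathcal H^m(E)/d$. Apply Cauchy–Schwarz again.

For (a), note that $C$ contains no line, since translation along one would contradict Lemma A.1. Thus $C^\circ$ is compact with nonempty interior. Let $\xi$ be its Santaló point and $D=C^\circ-\xi$. The functional $\langle w,\cdot\rangle$ attains its maximum over $C^\circ$, namely $1$, at $\nu/u$. Its maximum over $D$ is therefore $\tau$, which is positive because $0\in\operatorname{int}D$. It follows that

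$$
V=w/\tau\in\partial D^\circ,\qquad Y=\nu/u-\xi\in\partial D .
$$

Both maps are injective on $\Sigma_+$, so (A.1) gives $\int_{\Sigma_+}[V]\le d|D^\circ|$ and $\int_{\Sigma_+}[Y]\le d|D|$.

Differentiate $\langle w,\nu/u\rangle=1$ and use $\partial_iw\perp\nu$. This shows that every $\partial_iY=\partial_i(\nu/u)$ is orthogonal to $w$. The determinant $[Y]$ thus depends on its first column only through $\langle w,Y\rangle=\tau$, so

$$
[Y]=\tau\,[\nu/u]=\tau u^{-d}\det A,\qquad [V]=\tau^{-d}u\det(I-A).
$$

Hence $[V][Y]=(u\tau)^{-m}J^2$. By Cauchy–Schwarz and Theorem A.1, the integral in (a) is at most $d\sqrt{|D||D^\circ|}\le\Omega$. ∎

## B Omitted Proofs from Section 3.1

A *$K$-code* is a family $(w_k,h_k)_{k\in[K]}$ in $\mathbb R^d\times\mathbb R^d$ with

$$
\langle w_k-w_j,h_k\rangle\ge K^{-2/m}\qquad(j\ne k).
$$

Its *cost* is $(\operatorname{Avg}\|w_k\|^2\operatorname{Avg}\|h_k\|^2)^{1/2}$. It is *centered* if $\sum_kw_k=0$. We define

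$$
c_d=\limsup_{K\to\infty}\ \inf\{\text{cost of a }K\text{-code}\}. \tag{B.1}
$$

For a $K$-code, put

$$
\nu_k=h_k/\|h_k\|,\qquad q_k=K^{-2/m}/\|h_k\|,\qquad X_k=w_k+\nu_k,\qquad C_K=\operatorname{conv}\{w_k\}.
$$

Then $\langle w_k-w_j,\nu_k\rangle\ge q_k$ for $j\ne k$. In particular, $w_k$ is the point of $C_K$ nearest to $X_k$, and

$$
\|X_k-X_j\|^2\ge4\langle w_k-w_j,\nu_k-\nu_j\rangle\ge4(q_k+q_j). \tag{B.2}
$$

We begin with a rough count.

**Lemma B.1.** *If $0<r\le\min(\ell,1)$, a ball of radius $\ell$ contains $O_d((\ell/r)^m)$ points $X_k$ with $q_k\ge r^2$. Moreover, $0<c_d<\infty$.*

*Proof.* By (B.2), the open balls of radius $r$ about these points are disjoint. They lie in a ball of radius $2\ell$ and in the shell $1-r<\operatorname{dist}(\cdot,C_K)<1+r$. Each level set of this distance bounds a convex body, so its part in the large ball has area at most $\Omega(2\ell)^m$. By the coarea formula, the small balls have total volume at most $2r\Omega(2\ell)^m$. The count follows.

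The unit sphere contains $K$ points with mutual distances at least a constant times $K^{-1/m}$. Taking $h_k$ to be a large constant multiple of $w_k$ gives $c_d<\infty$.

Now fix $b>c_d$. For large $K$ there is a code with $\operatorname{Avg}\|w_k\|^2=1$ and $\operatorname{Avg}\|h_k\|^2\le b^2$. At least $K/2$ indices satisfy $\|X_k\|\le3$ and $\|h_k\|\le2b$. The count with $r^2=K^{-2/m}/(2b)$ gives $K/2\le O_d(Kb^{m/2})$. Thus $b$ is bounded below by a positive constant. ∎

Next we study one small patch. A *flat system* consists of triples $(y_k,z_k,g_k)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ and margins $q_k>0$, for $k\in[N]$, such that

$$
z_j-z_k-\langle g_k,y_j-y_k\rangle\ge q_k\qquad(j\ne k). \tag{B.3}
$$

It is *$\eta$-standard* if, for all $k$,

$$
\|y_k\|_\infty\le\tfrac12+\eta,\qquad\|g_k-y_k\|\le\eta,\qquad\big|z_k-\tfrac12\|y_k\|^2\big|\le\eta .
$$

**Lemma B.2 (Tiling).** *For every $\epsilon>0$ there are $\eta>0$ and $N_0$ such that every $\eta$-standard flat system with $N\ge N_0$ satisfies*

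$$
\sum_kq_k^{-2}\ge(1-\epsilon)\,c_d^2\,\Omega^{4/m}N^{1+4/m}.
$$

*Proof.* Fix $\kappa\in(0,1)$, let $\eta=\kappa^2/20$, and fix an $\eta$-standard system. Put $q_k'=\min(q_k,\kappa^2/4)$.

For all small $\ell$, we can choose at least $(1-\kappa)\Omega((1+4\kappa)\ell)^{-m}$ points $p_a\in S^{d-1}$ and linear isometries $O_a:\mathbb R^m\to p_a^\perp$ such that the cubes

$$
p_a+\ell O_a\big[-\tfrac{1+\kappa}2,\tfrac{1+\kappa}2\big]^m
$$

have mutual distances at least $2\kappa\ell$. To do this, cover all but a fraction $\kappa/2$ of the sphere by finitely many disjoint compact patches with sufficiently nearly isometric charts. In each chart, take a cubic grid of mesh $(1+4\kappa)\ell$.

Place a copy of the system on each cube by setting

$$
w_{a,k}=(1-\ell^2z_k)p_a+\ell O_ay_k,\qquad v_{a,k}=p_a+\ell O_ag_k .
$$

Within one cube, (B.3) gives $\langle w_{a,k}-w_{a,j},v_{a,k}\rangle\ge\ell^2q_k$. For small $\ell$ we also have

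$$
\big|\|w_{a,k}\|^2-1\big|\le3\eta\ell^2,\qquad\|v_{a,k}-w_{a,k}\|\le2\eta\ell .
$$

If $a\ne b$, then $t=\|w_{a,k}-w_{b,j}\|\ge\kappa\ell$, and so

$$
\langle w_{a,k}-w_{b,j},v_{a,k}\rangle\ge\tfrac12t^2-3\eta\ell^2-2\eta\ell t\ge\tfrac14t^2\ge\ell^2q_k' .
$$

Given a large $K$, choose $\ell$ with $(1-\kappa)\Omega((1+4\kappa)\ell)^{-m}=\lceil K/N\rceil$. Use that many cubes, discard fewer than $N$ points, and set $h_{a,k}=K^{-2/m}v_{a,k}/(\ell^2q_k')$. The result is a $K$-code with squared cost $(1+o(1))K^{-4/m}\ell^{-4}\operatorname{Avg}(q_k')^{-2}$. This works for all large $K$, so (B.1) gives

$$
c_d^2\,\Omega^{4/m}\le\frac{(1+4\kappa)^4}{(1-\kappa)^{4/m}}\Big(N^{-1-4/m}\sum_kq_k^{-2}+16\kappa^{-4}N^{-4/m}\Big).
$$

Choose $\kappa$ small and then $N_0$ large. ∎

Now take a sequence of centered $K$-codes with $K\to\infty$ and $\operatorname{Avg}(\|w_k\|^2+\|h_k\|^2)$ bounded. Each $C_K$ contains $0$. Along a subsequence, the nearest-point maps of $C_K$ converge locally uniformly to that of a closed convex set $C\ni0$ (Rockafellar & Wets, 1998, Chapter 4). Along a further subsequence,

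$$
\mu_K=\operatorname{Avg}\delta_{X_k}\to\mu\ \text{ weakly},\qquad\lambda_K=\operatorname{Avg}\|h_k\|^2\delta_{X_k}\to\lambda\ \text{ vaguely}.
$$

Here $\mu$ is a probability measure, by the second-moment bound. We use the notation of Appendix A.2 for $C$. Convergence of the nearest-point maps implies that, uniformly over $X_k$ in any bounded set,

$$
(w_k,\nu_k)\text{ is within }o(1)\text{ of }(w(X),\nu(X))\text{ for some }X\in\Sigma. \tag{B.4}
$$

In particular, $\Sigma$ is nonempty and supports both $\mu$ and $\lambda$. Uniform integrability gives $\int w\,d\mu=0$.

**Lemma B.3 (Local density).** *There is a measurable function $s>0$ on $\Sigma$ such that, as measures,*

$$
c_d^2s^2\mu\le\lambda\qquad\text{and}\qquad\mu\le\Omega^{-1}s^{m/2}J\,\mathcal H^m|_\Sigma .
$$

*Proof. Step 1: absolute continuity.* Fix $b>0$ and keep only the atoms of $\mu_K$ with $\|h_k\|\le b$. This removes mass $O(b^{-2})$. By Lemma B.1, any subsequential limit of the remainder gives mass $O_d(b^{m/2}\ell^m)$ to each open ball of radius $\ell$. Such a limit vanishes on $\mathcal H^m$-null sets. Letting $b\to\infty$ shows that $\mu=\alpha\,\mathcal H^m|_\Sigma$ for some density $\alpha$.

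Let $\beta$ be the density of the absolutely continuous part of $\lambda$. We claim that, almost everywhere,

$$
\beta J^{4/m}\ge c_d^2\,\Omega^{4/m}\alpha^{1+4/m}. \tag{B.5}
$$

The lemma follows by taking $s=c_d^{-1}\sqrt{\beta/\alpha}$ where $\alpha>0$, and $s=1$ elsewhere.

Fix $X_0\in\Sigma$ at which $A$ exists, $\alpha>0$, and the Lebesgue differentiation theorem holds for both $\mu$ and $\lambda$.

*Step 2: local coordinates.* Write $w_0=w(X_0)$ and $\nu_0=\nu(X_0)$. Let $\Pi$ be the orthogonal projection onto $\nu_0^\perp\cong\mathbb R^m$. To a pair $(w,\nu)$ near $(w_0,\nu_0)$ associate

$$
y=\Pi(w-w_0),\qquad z=-\langle w-w_0,\nu_0\rangle,\qquad g=\Pi\nu/\langle\nu,\nu_0\rangle .
$$

For the pairs $(w_k,\nu_k)$, the left side of (B.3) equals $\langle w_k-w_j,\nu_k\rangle/\langle\nu_k,\nu_0\rangle\ge q_k$. They therefore form a flat system.

Near $X_0$, the surface $\Sigma$ is a graph over $x=\Pi(X-X_0)$. For the pairs $(w(X),\nu(X))$ we have

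$$
y=(I-A)x+o(\|x\|),\qquad g=Ax+o(\|x\|),\qquad z=\tfrac12\langle y,g\rangle+o(\|x\|^2). \tag{B.6}
$$

The first two expansions follow from differentiability. For the third, convexity gives

$$
\langle g,y'-y\rangle\le z'-z\le\langle g',y'-y\rangle
$$

for any two points of $\Sigma$ near $X_0$. Sum these inequalities along the points with coordinates $ix/p$, $i=0,\dots,p$. Up to $o(\|x\|^2)$, this places $z$ between $\frac{p-1}{2p}$ and $\frac{p+1}{2p}$ times $\langle Ax,(I-A)x\rangle$. Since $p$ is arbitrary, (B.6) follows.

*Step 3: normalization.* Fix $\epsilon\in(0,1)$ and define the commuting positive definite matrices

$$
A_1=I-A+\epsilon A,\qquad A_2=A+\epsilon A_1,\qquad T=A_2^{1/2}A_1^{-1/2},\qquad M=(A_1A_2)^{1/2}.
$$

Apply the following three maps, in order, to every triple $(y,z,g)$:

$$
\big(y+\epsilon g,\ z+\tfrac\epsilon2\|g\|^2,\ g\big),\qquad\big(y,\ z+\tfrac\epsilon2\|y\|^2,\ g+\epsilon y\big),\qquad\big(Ty,\ z,\ T^{-1}g\big).
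$$

They increase the left side of (B.3) by $\frac\epsilon2\|g_j-g_k\|^2$, by $\frac\epsilon2\|y_j-y_k\|^2$, and by $0$, respectively. Thus (B.3) is preserved, and (B.6) becomes

$$
y=Mx+o(\|x\|),\qquad g=Mx+o(\|x\|),\qquad z=\tfrac12\|Mx\|^2+o(\|x\|^2). \tag{B.7}
$$

*Step 4: blow-up.* In a small fixed cylindrical neighborhood of $X_0$, let $E_\ell$ be the set where $\|Mx\|_\infty<\ell/2$. As $\ell\to0$,

$$
\mu(E_\ell)=(\alpha+o(1))\frac{\ell^m}{\det M},\qquad\lambda(E_\ell)=(\beta+o(1))\frac{\ell^m}{\det M}.
$$

For all but countably many small $\ell$, neither measure charges $\partial E_\ell$. For such an $\ell$, keep the indices with $X_k\in E_\ell$ and rescale their triples to $(y/\ell,z/\ell^2,g/\ell)$. This is a flat system with margins $q_k/\ell^2$ and $N=K\mu_K(E_\ell)\to\infty$ points.

By (B.4) and (B.7), for large $K$ the system is $\eta(\ell)$-standard, where $\eta(\ell)\to0$ as $\ell\to0$. Also,

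$$
\sum(q_k/\ell^2)^{-2}=\ell^4K^{1+4/m}\lambda_K(E_\ell).
$$

Apply Lemma B.2, let $K\to\infty$, and then let $\ell\to0$. This gives (B.5) with $\det M$ in place of $J$. Finally, $\det M\to J$ as $\epsilon\to0$. ∎

Combining this local bound with Lemma A.2 yields the sharp global inequality and its equality case.

**Lemma B.4.** *Consider centered $K$-codes with $K\to\infty$ such that*

$$
d\operatorname{Avg}w_kw_k^\top\to S_W,\qquad d\,c_d^{-2}\operatorname{Avg}h_kh_k^\top\to S_H .
$$

*Then $\det S_W\det S_H\ge1$. If $S_W=S_H=I$, then*

$$
\operatorname{Avg}\|w_k-\nu_k\|^2\to0,\qquad\operatorname{Avg}\delta_{\nu_k}\to\sigma,\qquad\operatorname{Avg}\|h_k\|^2\delta_{\nu_k}\to c_d^2\,\sigma .
$$

*Proof.* It suffices to argue along subsequences as above. By Lemma B.3, $\mu$ is concentrated on $\Sigma_+$ and has no atoms.

We first show that $0\in\operatorname{int}C$. Otherwise, $C\subset\{\langle\cdot,e\rangle\le0\}$ for some unit vector $e$. Since $\int w\,d\mu=0$, we have $\langle w,e\rangle=0$ almost surely, so $e$ is an outer normal at $w$. The second assertion of Lemma A.1 gives $\nu=\pm e$ almost surely. The first assertion then confines $\mu$ to two points, a contradiction.

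Take $\tau$ from Lemma A.2 and matrices $P,Q$ of determinant $1$. Define the positive functions

$$
U_1=(su\tau)^{-m/2},\qquad U_2=(su)^{1/2}\big(s\|Pw\|\|Q\nu\|\big)^{-d/2},
$$

$$
U_3=\tau,\qquad U_4=\|Pw\|^2,\qquad U_5=s^2\|Q\nu\|^2 .
$$

They satisfy the identity

$$
U_1^{1/m}\,U_2\,U_3^{1/2}\,(U_4U_5)^{d/4}=1. \tag{B.8}
$$

Write $\mathbb E$ for expectation under $\mu$. Both $U_1$ and $U_2$ contain $s$ to the power $-m/2$. Lemma B.3 and Lemma A.2(a),(b) therefore give $\mathbb EU_1\le1$ and $\mathbb EU_2\le1$. Centering gives $\mathbb EU_3=1$. Lower semicontinuity, (B.4) and $c_d^2s^2\mu\le\lambda$ give

$$
\mathbb EU_4\le\tfrac1d\operatorname{tr}(PS_WP^\top),\qquad\mathbb EU_5\le\tfrac1d\operatorname{tr}(QS_HQ^\top).
$$

Rescale the exponents in (B.8) to sum to $1$ and apply Hölder's inequality. We obtain $\mathbb EU_4\,\mathbb EU_5\ge1$. For $S\succeq0$, the infimum of $\frac1d\operatorname{tr}(PSP^\top)$ over $\det P=1$ is $(\det S)^{1/d}$. This proves the determinant bound.

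Now let $S_W=S_H=I$ and take $P=Q=I$. All five expectations are at most $1$. By (B.8), the corresponding weighted arithmetic mean of the $U_i$ is at least $1$ pointwise. Equality must therefore hold in the AM–GM inequality, and every $U_i$ equals $1$ almost surely. Thus $s=u=\|w\|=1$, which forces $w=\nu$.

Lemma B.3 and Lemma A.2(c) now give $\mu(\nu\in E)\le\sigma(E)$ for all Borel $E$. Both sides are probability measures, so they coincide. Uniform integrability gives $\operatorname{Avg}\langle w_k,\nu_k\rangle\to\mathbb Eu=1$, and hence $\operatorname{Avg}\|w_k-\nu_k\|^2\to0$.

Finally, $\lambda\ge c_d^2\mu$, while the total mass of $\lambda_K$ tends to $c_d^2$. Hence $\lambda_K\to c_d^2\mu$ weakly, which gives the last assertion. ∎

**Proof of Theorem 3.1.** Put $G=c_d\sqrt nK^{1+2/m}/d$.

*Upper bound.* Take $K$-codes of cost at most $c_d+o(1)$. Multiply each $h_k$ by $K^{2/m}$ and repeat it $n$ times. The resulting logit matrix has margin at least $1$, rank at most $d$, and nuclear norm at most $(1+o(1))dG$.

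Write its singular value decomposition as $U\Lambda V^\top$, with $\Lambda$ of size $d\times d$. Take $W=U\Lambda^{1/L}$, $B_l=\Lambda^{1/L}$ and $H=\Lambda^{1/L}V^\top$. By concavity,

$$
R^*\le\tfrac L2\operatorname{tr}\Lambda^{2/L}\le(1+o(1))\tfrac{Ld}2G^{2/L}.
$$

*Lower bound and rigidity.* Take an asymptotically optimal sequence and divide every factor by $G^{1/L}$. The margin is now at least $1/G$, and the $Ld$ squared singular values of the factors have sum at most $Ld+o(1)$. With $\bar w=\operatorname{Avg}w_k$, the pairs

$$
w_k'=\sqrt{K/d}\,(w_k-\bar w),\qquad h_k'=c_d\sqrt{nK/d}\ \bar f_k \tag{B.9}
$$

form a centered $K$-code. Its moment matrices are bounded, because

$$
d\operatorname{Avg}w_k'w_k'^\top=W^\top W-K\bar w\bar w^\top,\qquad
\frac d{c_d^2}\operatorname{Avg}h_k'h_k'^\top=FF^\top-\sum_{k,i}(f_{k,i}-\bar f_k)(f_{k,i}-\bar f_k)^\top. \tag{B.10}
$$

Lemma B.4, applied along convergent subsequences, shows that the product of the determinants of the left sides is at least $1-o(1)$. The same is then true of

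$$
\det(W^\top W)\det(FF^\top)=\det(W^\top W)\prod_l\det(B_l^\top B_l)\,\det(HH^\top).
$$

This is the product of the $Ld$ squared singular values. Since their sum is at most $Ld+o(1)$, the AM–GM inequality forces each of them to tend to $1$. This proves the formula for $R^*$ and the claim about singular values.

In particular, $W^\top W\to I$ and $FF^\top\to I$. Any subsequential limits $S_W,S_H$ of the left sides of (B.10) satisfy $0\preceq S_W,S_H\preceq I$ and $\det S_W\det S_H\ge1$. Hence both equal $I$, and the subtracted terms in (B.10) tend to zero. Since $Kr_W^2\to d$ and $nKr_F^2\to d$, we obtain (SC1) and $\bar w/r_W\to0$. The equality case of Lemma B.4 gives (SC2)–(SC4). ∎

**Proof of Corollary 3.1.** There are $\eta$ and $K_0$ such that, for $K\ge K_0$, every point with normalized margin at least $(1-\eta)\gamma^*$ has defect at most $\epsilon$. Otherwise, rescaling would produce an asymptotically optimal sequence that contradicts Theorem 3.1. We also have

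$$
\log(1+e^{-q_{\min}})\le\mathcal L\le nK^2e^{-q_{\min}}.
$$

The first inequality gives $\tilde\gamma\le q_{\min}/\|\Theta\|^L$. Together with the second, it shows that $\tilde\gamma\to\gamma^*$ along the ray through a minimizer of (2.1). Minimizing $\mathcal L$ on a sphere maximizes $\tilde\gamma$ there, so part 2 follows.

For part 1, we use the theorem of Lyu & Li (2020), in its multiclass form: for a smooth homogeneous model, $\tilde\gamma$ is nondecreasing along gradient flow once $\mathcal L<\log2$. This hypothesis is equivalent to $\tilde\gamma>0$. The set of initializations is open by continuity of the flow, and it contains all large multiples of a minimizer. ∎

## C Omitted Proofs from Section 3.2

The planar proof is a discrete version of Lemma A.2(a).

**Proof of Theorem 3.2.** Centering the classifiers and replacing the features by their class means $h_k$ preserves feasibility. It strictly lowers the objective unless it changes nothing. Assume that this has been done, and put $Z_k=\langle w_k,h_k\rangle$. The objective is at least $\sqrt n\sum_kZ_k$, with equality only if $w_k=\sqrt n\,h_k$ for all $k$.

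The $w_k$ are the vertices of a convex $K$-gon $C$ with $0\in\operatorname{int}C$, so $Z_k>0$. Label them cyclically. Let $\xi$ be the Santaló point of $C^\circ$, and put

$$
D=C^\circ-\xi,\qquad\tau_k=1-\langle\xi,w_k\rangle>0,\qquad V_k=w_k/\tau_k,\qquad Y_k=h_k/Z_k-\xi .
$$

The $V_k$ are the vertices of $D^\circ$, and $Y_k$ lies on the edge $\langle V_k,\cdot\rangle=1$ of $D$. For $j=k\pm1$, let $Y_{kj}$ be the vertex of $D$ shared by edges $k$ and $j$. Multiplying determinants gives

$$
|\det(V_k,V_j)|\,|\det(Y_k,Y_{kj})|=1-\langle V_j,Y_k\rangle=\frac{\langle w_k-w_j,h_k\rangle}{Z_k\tau_j}\ge\frac1{Z_k\tau_j}.
$$

Over the $2K$ ordered pairs $(k,j)$, the first factors sum to $4|D^\circ|$ and the second factors sum to $2|D|$. By the AM–GM inequality and Theorem A.1,

$$
\Big(\prod_kZ_k\tau_k\Big)^{-1/K}\le\frac{2|D||D^\circ|}{K^2}\le2\sin^2\frac\pi K .
$$

Since $\operatorname{Avg}\tau_k=1$, we have $\prod_k\tau_k\le1$. Therefore

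$$
\operatorname{Avg}Z_k\ge\Big(\prod_kZ_k\Big)^{1/K}\ge\frac1{2\sin^2(\pi/K)}.
$$

The regular polygon attains the resulting bound. At equality, $w_k=\sqrt n\,h_k$ and every $Z_k$ equals $1/(1-\cos(2\pi/K))$. The classifiers then have equal norms, and the constraints force their pairwise angles to be at least $2\pi/K$. So the polygon is regular. ∎

**Proof of Theorem 3.3.** As $r\to0$, the largest number of disjoint open caps of angular radius $r$ on $S^{d-1}$ is

$$
(1+o(1))\frac{\Delta_m\Omega}{|\mathbb B^m|r^m}=(1+o(1))(2t_dr^2)^{-m/2} \tag{C.1}
$$

(Borodachov et al., 2019, Chapter 13). Take the centers of an optimal packing as the $w_k$, and let $h_k=(t_d+o(1))w_k$. This gives $c_d\le t_d$.

*Step 1: from codes to caps.* Let $(w_k,h_k)$ be the codes (B.9) of an asymptotically optimal sequence. Then $\operatorname{Avg}\|h_k\|^2\to c_d^2$. By Lemma B.4, there is $\eta=\eta_K\to0$ such that all but $o(K)$ indices satisfy $\|w_k-\nu_k\|\le\eta$. Call these indices *good*, and put $\theta_k=X_k/\|X_k\|$.

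For good $j\ne k$, let $t=\|X_j-X_k\|$. Since $\langle X_j-X_k,\nu_k\rangle\le0$ and $\|X_k-2\nu_k\|\le\eta$, we have $\|X_j\|^2-\|X_k\|^2\le2\eta t+t^2$. By symmetry,

$$
\big|\|X_j\|-\|X_k\|\big|\le\min\{2\eta,(\eta+t)t\}\le2\sqrt\eta\,t .
$$

Combine this with (B.2) and the identity $t^2=(\|X_j\|-\|X_k\|)^2+\|X_j\|\|X_k\|\|\theta_j-\theta_k\|^2$. We obtain

$$
\|\theta_j-\theta_k\|^2\ge(1-5\eta)(q_j+q_k).
$$

Hence the open caps with centers $\theta_k$ and angular radii

$$
r_k=\min\big\{\sqrt{(1-5\eta)q_k/2},\ K^{-1/(2m)}\big\}
$$

are disjoint for good $k$.

*Step 2: all dimensions.* By (C.1), for fixed $b>0$ the fraction of indices with $\|h_k\|\le b$ is at most $(b/t_d)^{m/2}+o(1)$. Thus

$$
c_d^2\ge\int_0^{t_d}2b\big(1-(b/t_d)^{m/2}\big)\,db=\frac m{m+4}\,t_d^2 .
$$

For the remaining claims, averages are over good indices. Put $b_k=(2c_dK^{2/m}r_k^2)^{-2}$. This is the larger of $\|h_k\|^2/((1-5\eta)c_d)^2$ and a quantity tending to zero, so $\operatorname{Avg}b_k\le1+o(1)$.

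To prove self-duality, it suffices to show that $b_k\to1$ outside a set of $o(K)$ indices. Convergence of the second moment then gives $\operatorname{Avg}(\|h_k\|-c_d)^2\to0$ over all indices, and (SC1) and (SC3) finish the argument.

*Step 3: $d=2$.* Theorems 3.1 and 3.2 give $c_2=1/(2\pi^2)$. Disjointness of the arcs shows that $x_k=Kr_k/\pi$ has average at most $1+o(1)$. Since $b_k=x_k^{-4}$, the average of $4x_k+x_k^{-4}-5$ tends to zero. This function is nonnegative and vanishes only at $x_k=1$, so $b_k\to1$ outside $o(K)$ indices.

*Step 4: $d=3$.* Consider the polytope $\{x:\langle x,\theta_k\rangle\le\cos r_k\text{ for all good }k\}$. It is bounded for large $K$, because the $\theta_k$ equidistribute. Since the caps are disjoint, its $k$-th facet contains the disc of radius $\rho_k=\sin r_k$ centered at $\cos r_k\,\theta_k$. Let $p_k$ be the number of sides of this facet. Euler's formula gives $\operatorname{Avg}p_k\le6$.

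Use polar coordinates in the facet, and let $\phi$ be the angle to the nearest side normal. The facet extends to radius at least $\rho_k/\cos\min(\phi,\pi/3)$, and the set $\{\phi\le t\}$ has angular measure at most $2p_kt$. The part of the facet within radius $2\rho_k$ therefore has area at least

$$
p_k\rho_k^2\int_0^{\pi/p_k}\frac{d\phi}{\cos^2\phi}=a(p_k)\rho_k^2,\qquad a(p)=p\tan\frac\pi p .
$$

Radial projection onto the sphere changes these areas by a uniform factor $1+o(1)$. Thus $x_k=Ka(p_k)r_k^2/(4\pi)$ has average at most $1+o(1)$.

The power series of $\log(\tan x/x)$ has nonnegative coefficients, so $a(p)^{2/3}$ is strictly convex and decreasing for $p>2$. We have $x_k^2b_k=(a(p_k)/(8\pi c_3))^2$. The AM–GM and Jensen inequalities now give

$$
1+o(1)\ge\operatorname{Avg}\frac{2x_k+b_k}3\ge\operatorname{Avg}\Big(\frac{a(p_k)}{8\pi c_3}\Big)^{2/3}\ge\Big(\frac{2\sqrt3}{8\pi c_3}\Big)^{2/3}.
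$$

Hence $c_3\ge\sqrt3/(4\pi)$. The triangular lattice gives $\Delta_2\ge\pi/\sqrt{12}$, so $c_3\le t_3\le\sqrt3/(4\pi)$.

Both inequalities in the last display are therefore asymptotically tight. Strict convexity forces $p_k=6$ outside $o(K)$ indices. For the remaining indices $x_k^2b_k=1$, and near-equality in AM–GM gives $b_k\to1$ outside a further $o(K)$ indices. ∎

## D Limitation and Future Directions

Our results concern global minimizers, near-minimizers, and trajectories that attain a nearly optimal margin. We do not prove that gradient flow from a random initialization attains such a margin. Packing problems can jam, and the same may happen here.

The limit is taken with $d$ and $L$ fixed, and the compactness argument gives no rate in $K$. For $d\ge4$, we prove that the feature energy is uniform over directions, but not that individual feature norms agree. That question and the exact value of $c_d$ depend on the local packing problem in Lemma B.2.

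Finally, we assume balanced classes and no bias term, as in (1.1). The limit shape for unequal class sizes remains open and is the natural next question for language models.
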